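# Choosing the Guessed Variables in Message Passing for MLS-3LIN Problem

Claude

*Autonomous unpublished manuscript*

Message passing for MLS-3LIN problem (planted 3-XOR with equation probability $p$ and perturbation probability $q$) starts from guessed values of $s$ variables. We ask what is gained by choosing these variables after seeing the left-hand sides of the equations. For constant $q<1/2$ and $\ln n\le s\le n^{1-\Omega(1)}$, we give a polynomial-time choice whose correct values let message passing recover the planted solution w.h.p. when $p\gg\beta/(ns\ln n)$. Here $\beta=1$ for $q=0$, whereas $\beta=\exp(\Theta(2^{\log^*n-\log^*\log^*n}))$ for every constant $q>0$.

For $q>0$ and $\ln n\le s\le\exp((\ln n)^{1-\Omega(1)})$, we prove that $\beta^{1+o(1)}/(ns\ln n)$ is the threshold for having $s$ variables from which propagation survives random erasures at the rate corresponding to $q$. Below this threshold, estimators built from acyclic subsystems fail for every choice. For $n^{1/2+\Omega(1)}\le s\le n^{1-\Omega(1)}$, we prove a corresponding bound for all polynomials of degree $(\ln n)^{1-\Omega(1)}$.

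## 1 Introduction

An instance of MLS-3LIN problem is a system of equations over GF(2) on $n$ variables. Each triple of variables is the left-hand side of an equation with probability $p$. The right-hand side is computed from a planted solution and then flipped with probability $q$. The task is to recover the planted solution.

Watanabe [Wat11] studied algorithms that try all values of the first $\log n$ variables and pass messages from them. He showed that a variant of such an algorithm works for $p\ge C/(n\ln n)$, and that propagation stops early for $p\le c/(n\ln n)$. The order of this threshold is the same with and without perturbation.

Nothing forces us to guess the *first* variables. Which $s$ variables should be guessed, if we may look at the left-hand sides before choosing? The answer turns out to depend on whether there is perturbation. Let $L_0=\ln n$ and $L_{i+1}=\max(1,\ln L_i)$, and define

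$$\rho=(1-2q)^2,\qquad \beta=\min_{i\ge0}\ \rho^{-2^i}L_i. \tag{1}$$

For $q=0$ we have $\beta=1$. For constant $0<q<1/2$, the factor $\beta$ is unbounded but grows more slowly than any fixed iterate of the logarithm.

We show that $s$ well chosen variables suffice when $p\gg\beta/(ns\ln n)$, for $\ln n\le s\le n^{1-\Omega(1)}$ (Theorem 1). Thus the same $\log n$ guesses as in [Wat11] give exact recovery at $p\gg\beta/(n\ln^2n)$.

For $q>0$, we then show that $\beta$ cannot be replaced by $\beta^{1-\varepsilon}$, in two senses (Theorem 2).

* Let $s\le\exp((\ln n)^{1-\Omega(1)})$, and keep each equation with probability $\rho$ after the variables have been chosen. Then propagation dies out for every choice. Together with Theorem 1, this determines the threshold for propagation with erasures up to a factor $\beta^{o(1)}$. It also rules out all estimators that are sums of functions of acyclic subsystems, of any size.
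* Let $n^{1/2+\Omega(1)}\le s\le n^{1-\Omega(1)}$. Then, for every choice, polynomials of degree $(\ln n)^{1-\Omega(1)}$ have total squared correlation $o(1/(np))$ with the planted solution. Above the threshold, this total is $\omega(1/(np))$ for our choice.

The formula (1) has the following informal explanation. A guessed variable is selected from polynomially many candidates, so we can ask for an unusually large number of variables to be computable from it. This number is about $\ln n/L_1$ at first. Using the computed variables as partners raises it to $\ln n/L_2$, then to $\ln n/L_3$, and so on. But each improvement doubles the number of equations behind a computed value, and a value computed through $j$ perturbed equations is worth only $\rho^j$ correct ones.

The closest earlier work is on contagious sets for bootstrap percolation in random graphs. Janson, Łuczak, Turova and Vallier [JLTV12] treated fixed seed sets. Feige, Krivelevich and Reichman [FKR17] showed that choosing the seeds saves a logarithmic factor, and Angel and Kolesnik [AK17] improved their lower bound. From [FKR17] we borrow two ideas: selecting seeds in phases, and counting dense subsets. Propagation from a chosen pair in a random hypergraph was studied in [BO09, COW10]. None of these works has noise, and the factor $\beta$ does not arise in them. Choosing seeds before the randomness of the spreading is revealed is the setting of influence maximization [KKT03]. Worst-case MAX-3LIN with a *random* set of revealed variables is studied in [GMM24].

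Our lower bounds do not concern all efficient algorithms. Methods other than propagation need no guesses once $p\ge n^{-3/2}(\ln n)^{O(1)}$ [FPV15]. So for small $s$ our results, like those of [Wat11], describe the power of propagation. For $s\ge n^{1/2+\Omega(1)}$ our threshold is polynomially below $n^{-3/2}$, and the $s$ values should be regarded as answers to nonadaptive queries.

## 2 Preliminaries

We write $\#S$ for the size of a set $S$, $\log$ for the binary logarithm, and $\mathrm e$ for the base of $\ln$. The function $\log^*$ counts how often the logarithm must be applied to reach a value at most 1. An event holds w.h.p. if its probability tends to 1. All estimates are for sufficiently large $n$.

### 2.1 The Model and its Parameters

Variables are identified with elements of $\{1,\dots,n\}$ and take values $\pm1$. The set $H$ of left-hand sides contains each triple independently with probability $p$. We call its members equations. The planted solution $\boldsymbol a$ is uniformly random, and the right-hand side of $e\in H$ is

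$$y_e=\xi_e\prod_{v\in e}a_v .$$

Here the $\xi_e$ are independent signs with mean $\theta=1-2q$, so that $\rho=\theta^2$. We put $y_e=0$ for $e\notin H$.

Throughout, $q\in[0,1/2)$ and $\eta\in(0,1)$ are constants, and $\ln n\le s\le n^{1-\eta}$. We use

$$L=\ln n,\qquad h=\frac1{np},\qquad B=\frac{sL}{h}=nps\ln n .$$

Let $\ell^*$ be the least $i$ with $L_i=1$, and let $\ell\le\ell^*$ attain the minimum in (1). Since $L_{i-1}\ge\mathrm eL_i$ for $1\le i<\ell^*$, we have

$$\sum_{i\le\ell}\frac{L_\ell}{L_i}<3,\qquad \sum_{i\le\ell}\Big(\frac{L_\ell}{L_i}\Big)^{1/2}<4. \tag{2}$$

Proofs omitted from the text are given in the Appendix.

**Proposition 1** *Both $\beta$ and $2^{\ell^*}$ are $o(L_k)$ for every fixed $k$. If $q>0$, then $\ln\beta=\Theta(2^{\log^*n-\log^*\log^*n})$, and hence $2^{\ell^*}=\beta^{o(1)}$.*

### 2.2 Propagation, Erasures and Estimators

A *derivation* from a set $U$ is a sequence of equations, each having exactly one variable that belongs neither to $U$ nor to an earlier equation. This variable is the *output* of the equation, and the other two are its *inputs*. The derivation *reaches* its outputs and the members of $U$. Let $d_U(v)$ be the least length of a derivation from $U$ that reaches $v$.

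Let $H_\rho$ be obtained by keeping each equation of $H$ independently with probability $\rho$. For a given $H$, a set $S$ is *$\rho$-contagious* if, with probability at least $1/2$, all variables are reached from $S$ in $H_\rho$.

Now fix $H$ and $S$. An *estimator* of $a_v$ is a real function $f$ of the right-hand sides and of $(a_u)_{u\in S}$. It may depend on $H$ arbitrarily. Its squared correlation is

$$\mathrm{cor}^2(f,v)=\frac{\mathrm E[fa_v]^2}{\mathrm E[f^2]},$$

where expectations are over $\boldsymbol a$ and $\boldsymbol\xi$, and $0/0=0$.

The estimator is *based on* a family $\mathcal F$ of subsets of $H$ if $f=\sum_{F\in\mathcal F}f_F$, where $f_F$ reads only $(a_u)_{u\in S}$ and $(y_e)_{e\in F}$. It has *degree at most $D$* if every $F\in\mathcal F$ has at most $D$ equations. Call $F$ *acyclic over $S$* if the incidence graph between its equations and its variables outside $S$ is a forest. A *tree estimator* is one based on a family of acyclic sets.

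Finally, $F$ *determines $v$ from $S$* if $v$ is the only variable outside $S$ that occurs an odd number of times in $F$. If such an $F$ is acyclic, it contains a derivation reaching $v$. To see this, root its component at $v$ and choose an equation containing $v$. For each new variable outside $S$, choose a further equation below it, which exists because the variable has even degree. Then list the chosen equations from the leaves upward.

The next lemma relates perturbation to erasure. The comparison with rate $\theta^2$ is the idea of information percolation [EKPS00, AB20, PW20]. We need a version for restricted estimators, such as the low-degree estimators of [SW22].

**Lemma 1** *If $f$ is based on $\mathcal F$ and $v\notin S$, then $\mathrm{cor}^2(f,v)$ is at most the probability that $H_\rho$ contains a set that determines $v$ from $S$ and is a subset of a member of $\mathcal F$.*

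## 3 A Message Passing Algorithm with Chosen Variables

The algorithm is given $p,q,s$ and $\eta$, and is intended for $B/\beta\to\infty$. By discarding equations at random, we may assume $B\le L$. Then $s\le h\le sL$.

Let $c>0$ be a small constant depending on $\eta$. Put $G_0=1$. For $1\le i\le\ell$, let $G_i$ be the largest power of two not exceeding $cLL_\ell/L_i^2$. Define

$$g_i=\frac{G_i}{G_{i-1}},\qquad s_k=\Big\lfloor\frac s4\Big(\frac{L_\ell}{L_k}\Big)^{1/2}\Big\rfloor\quad(0\le k\le\ell).$$

Each $g_i$ is an integer with $1\le g_i\le2L_{i-1}^2$. Also $s_k\ge\sqrt L/5$, and $\sum_ks_k\le s$ by (2).

Fix disjoint blocks of variables $V_{k,i}$ for $0\le i\le k\le\ell$ and $P_t$ for $t\ge1$, with

$$\#V_{k,i}=\lfloor n/(20L_iL_k)\rfloor,\qquad \#P_t=\lfloor n2^{-t-1}\rfloor .$$

There is room for them by (2). Put $P_0=V_{\ell,\ell}$. Finally, let

$$b_0=\frac{cB}{40\beta},\qquad b_{t+1}=b_t^{3/2},\qquad \gamma_t=\frac{\rho p(hb_t)^2}8,$$

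and let $T$ be the least $t$ with $\gamma_t\ge1$. Since $b_0\to\infty$, we have $T=O(\ln L)$. The algorithm consists of the two procedures in Figure 1.

> **procedure Select** (reads only $H$)
>
> For $k=0,\dots,\ell$ do the following.
>
> 1. Set $W_k=V_{k,k}$. For $i=k,\dots,1$, let $W_{i-1}$ consist of those $u\in V_{k,i-1}$ that lie in at least $g_i$ equations $\{u,w,v\}$ with $w\in A_{i-1}$ and $v\in W_i$.
> 2. Each $u\in W_{i-1}$ marks $g_i$ of these equations uniformly at random. In a marked equation, $v$ is a *child* of $u$ at level $i$, and $w$ is its *partner*.
> 3. Take the first $2s_k$ members of $W_0$ as roots. The tree of descendants of a root is its *bush*. Keep the first $s_k$ bushes that repeat no variable and meet no other bush.
> 4. Let $A_k$ be the set of level-$k$ variables of the kept bushes.
>
> Output the set $S$ of roots of all kept bushes.
>
> **procedure Pass** (given values $x_u$ for $u\in S$)
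>
> 1. For levels $i=1,\dots,\ell$ of the kept bushes, set $x_v=y_{\{u,w,v\}}x_ux_w$, where $u$ is the parent and $w$ the partner of $v$. Set $x_v=0$ on $P_0\setminus A_\ell$.
> 2. For $t=0,\dots,T+1$ and all $v\in P_{t+1}$, set $x_v=\sum_{\{u,w\}\subseteq P_t}y_{\{u,w,v\}}x_ux_w$.
> 3. For every variable $v$, output the sign of $\sum_{\{u,w\}\subseteq P_{T+2}\setminus\{v\}}y_{\{u,w,v\}}\,\mathrm{sgn}(x_ux_w)$.

**Figure 1.** Selecting the variables and passing messages

Step 2 of **Pass** is tensor power iteration from a correlated start (cf. [RM14]). The blocks ensure that each round of steps 2 and 3 reads triples that have not been examined before.

## 4 Analysis of the Algorithm

**Theorem 1** *Let $0\le q<1/2$ and $\eta>0$ be constants, and let $\ln n\le s\le n^{1-\eta}$. Suppose that $nps\ln n/\beta\to\infty$. Then w.h.p. the polynomial-time procedure* **Select** *outputs a set $S$ of at most $s$ variables with the following properties.*

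*(1) Given the planted values on $S$,* **Pass** *outputs $\boldsymbol a$ in $O(\ln\ln n)$ rounds.*

*(2) $S$ is $\rho$-contagious.*

For $v\in A_k$, define a set $E_v$ of equations recursively. It consists of the $k$ equations on the path from the root of the bush to $v$, together with $E_w$ for the partners $w\in A_0,\dots,A_{k-1}$ on this path. By induction, the recursion lists $2^k-1$ equations and visits $2^k$ bushes, both counted with multiplicity.

**Lemma 2** *If $c$ is small enough, then w.h.p.* **Select** *can carry out all its steps, and $\#A_\ell\ge csL/(10L_\ell)$. Moreover, w.h.p. $E_v\cap E_{v'}=\emptyset$ for all but a fraction $L^{-1/3}$ of the pairs $(v,v')\in A_\ell^2$.*

**Proof.** If phase $k$ succeeds, then $\#A_k=s_kG_k\ge(c/10)hL_k^{-3}$. For $k=\ell$, the definitions also give the size stated in the lemma.

Consider phase $k$, assuming that the earlier phases have succeeded. Let $\varphi_i=\#W_i/\#V_{k,i}$. The triples used to define $W_{i-1}$ have one variable in each of $V_{k,i-1}$, $V_{i-1,i-1}$ and $V_{k,i}$, so they have not been examined before. For a given $u$, the expected number of equations among them is

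$$\mu=p\,\#A_{i-1}\,\#W_i\ge\frac c{210}\varphi_iL_{i-1}^{-5}.$$

Divide the triples of $u$ into $g_i$ nearly equal groups. Each group contains an equation with probability at least $\min(1,\mu/g_i)/4$. Hence, independently for different $u$,

$$\Pr[u\in W_{i-1}]\ge\big(c\varphi_iL_{i-1}^{-7}/1680\big)^{g_i}.$$

If $\varphi_{i-1}$ is at least half of this bound, then

$$\ln(1/\varphi_{i-1})\le g_i\big(\ln(1/\varphi_i)+CL_i\big),\qquad C=7+\ln(3360/c).$$

Starting from $\varphi_k=1$, the right-hand side of this recursion never exceeds

$$C\sum_{j=1}^{\ell}G_jL_j\le3CcL\le\eta L/4,$$

by (2) and for small $c$. So each expected size is polynomially large, and the Chernoff bound justifies the steps in turn. In particular, all $W_i$ have size at least $n^{1-\eta/3}$, except with exponentially small probability.

Condition on the sets $W_i$. By symmetry, the marked pairs $(w,v)$ of different variables $u$ form independent uniform $g_i$-subsets of $A_{i-1}\times W_i$. Suppose that a given bush repeats a variable or meets another bush, and consider the first level where this happens. There, two distinct marked equations have the same child. For a given pair this has probability at most $1/\#W_i$. Since $G_i\le L$, the bush is spoiled with probability at most

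$$2\ell sL^2/n^{1-\eta/3}\le n^{-\eta/2}.$$

By Markov's inequality, w.h.p. at least half of the bushes are usable in every phase.

Now condition also on all the children. Each variable of a kept bush has distinct children, so the partners in kept bushes are independent and uniform in the respective sets $A_{i-1}$. Choose $v,v'\in A_\ell$ independently and uniformly, and follow the recursions for $E_v$ and $E_{v'}$ until some bush is visited twice. Each visit goes to a uniform bush among the at least $\sqrt L/5$ bushes of its phase. A repetition therefore has probability $O(4^\ell/\sqrt L)=o(L^{-1/3})$. Without a repetition the two sets are disjoint. Markov's inequality completes the proof. $\square$

For a vector $\boldsymbol x$ on a block, let $R(\boldsymbol x)=\langle\boldsymbol a,\boldsymbol x\rangle^2/\|\boldsymbol x\|^2$.

**Lemma 3** *Consider a round of step 2 of* **Pass** *that maps $\boldsymbol x$ on $P_t$ to $\boldsymbol x'$ on $P_{t+1}$. Suppose $R(\boldsymbol x)\ge R\ge2$, and put $\gamma=\rho pR^2/8$ and $N=\#P_{t+1}$. Then each $x'_v$ has the sign of $a_v$ with probability at least $1-1/\gamma$. For any $\omega\ge1$, with probability at least $1-4/(N\gamma)-1/\omega$,*

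$$R(\boldsymbol x')\ge\frac{N\min(1,\gamma)}{8\omega}.$$

**Proof.** Let $M=\langle\boldsymbol a,\boldsymbol x\rangle$ and $Q=\|\boldsymbol x\|^2$. The variables $a_vx'_v$ are independent. Their mean is $\mu=\theta p(M^2-Q)/2\ge\theta pM^2/4$, and their variance is at most $pQ^2/2\le\mu^2/\gamma$.

Chebyshev's inequality gives the first claim. It also gives $\langle\boldsymbol a,\boldsymbol x'\rangle\ge N\mu/2$ except with probability $4/(N\gamma)$. By Markov's inequality, $\|\boldsymbol x'\|^2\le\omega N\mu^2(1+1/\gamma)$ except with probability $1/\omega$. These two bounds give the second claim. $\square$

**Proof of Theorem 1.** Assume the conclusions of Lemma 2.

(1) For $v\in A_\ell$, the sign $a_vx_v$ is a product of some of the $\xi_e$ with $e\in E_v$. Its mean is therefore at least $\theta^{2^\ell}\ge\beta^{-1/2}=L^{-o(1)}$. The sum of these signs has variance at most $L^{-1/3}(\#A_\ell)^2$. So w.h.p. the vector on $P_0$ satisfies

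$$R(\boldsymbol x)\ge\frac14\rho^{2^\ell}\#A_\ell\ge\frac{csL}{40\beta}=hb_0. \tag{3}$$

Apply Lemma 3 with $R=hb_t$ and $\omega_t=\min(b_t^{1/4},L)$. For $t<T$, its lower bound is at least

$$\rho2^{-t-9}hb_t^{7/4}\ge hb_{t+1}.$$

For $t=T$, it is at least $n/L^{O(1)}$. The failure probabilities sum to $o(1)$, because $b_0\to\infty$ and $T=O(\ln L)$.

In the round $t=T+1$ we can thus take $\gamma\ge pn^2/L^{O(1)}\ge n^{\eta/2}$. So w.h.p. all but a fraction $o(1)$ of the signs on $P_{T+2}$ are correct.

Let $N=\#P_{T+2}$. In step 3, the sum for $v$, multiplied by $a_v$, has independent terms bounded by 1. Its mean is at least $\theta pN^2/4$ and its variance is at most $pN^2/2$. By Bernstein's inequality, it is nonpositive with probability $\exp(-\Omega(n^{\eta/2}))$. A union bound over $v$ proves (1).

(2) Each $v\in A_\ell$ has $E_v\subseteq H_\rho$ with probability at least $\rho^{2^\ell}$. By the same variance bound, w.h.p. at least $hb_0$ variables of $P_0$ are reached in $H_\rho$.

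Suppose that $R\ge2$ variables of $P_t$ are reached, and use the notation of Lemma 3. Each variable of $P_{t+1}$ forms an equation of $H_\rho$ with two of them, independently, with probability at least $\min(1,\gamma)/2$. So at least $N\min(1,\gamma)/4$ are reached, except with probability $O(1/(N\min(1,\gamma)))$.

The induction above now shows that $n/L^{O(1)}$ variables of $P_{T+2}$ are reached, and from them all variables are reached. This holds w.h.p. over $H$, **Select** and $H_\rho$ together. Markov's inequality gives (2). $\square$

**Corollary 1** *Let $q<1/2$ be constant and $pn\ln^2n/\beta\to\infty$. Run* **Select** *with $s=\lceil\log n\rceil$, run* **Pass** *on every assignment to $S$, and keep the output that satisfies the most equations. This takes polynomial time and finds $\boldsymbol a$ w.h.p.*

**Proof.** There are at most $2n$ assignments, and one of them yields $\boldsymbol a$. For constant $q<1/2$ and $p\gg\ln n/n^2$, the planted solution is w.h.p. the unique optimal assignment ([BO09]; see [Wat11, Proposition 2]). $\square$

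## 5 Analysis of an Arbitrary Choice of Variables

**Theorem 2** *Let $0<q<1/2$ and $\varepsilon,\kappa,\eta\in(0,1)$ be constants. Suppose that $nps\ln n\le\beta^{1-\varepsilon}$, and put $h_0=s\ln n/\beta^{1-\varepsilon}\le 1/(np)$. Then w.h.p. $H$ has the following properties, uniformly over all sets $S$ of at most $s$ variables.*

*(1) Suppose $\ln n\le s\le\exp((\ln n)^\kappa)$. With probability $1-o(1)$ over $H_\rho$, only $o(h_0)$ variables are reached from $S$. In particular, $S$ is not $\rho$-contagious. Any tree estimators $f_1,\dots,f_n$ satisfy $\frac1n\sum_v\mathrm{cor}^2(f_v,v)=o(1)$.*

*(2) Suppose $n^{1/2+\eta}\le s\le n^{1-\eta}$. Any estimators $f_1,\dots,f_n$ of degree at most $(\ln n)^\kappa$ satisfy $\sum_v\mathrm{cor}^2(f_v,v)=o(h_0)$.*

For comparison with (2), consider the values computed in step 1 of **Pass** under the assumptions of Theorem 1. They have degree less than $2^\ell$. By the calculation in (3), their total squared correlation is at least $\rho^{2^\ell}\#A_\ell=\omega(1/(np))$.

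We prove Theorem 2 by bounding probabilities of events in $H_\rho$. These probabilities can only increase when equations are added to $H$. So we assume from now on that $B=\beta^{1-\varepsilon}$, that is, $h=h_0$. In case (1) we take $\eta=1/2$. Put

$$\kappa'=(1+\kappa)/2,\qquad J=\lceil L^{\kappa'}\rceil,\qquad K=1+\lceil2/\eta\rceil .$$

Note that $sJ/h=BJ/L=L^{\kappa'-1+o(1)}$.

### 5.1 Making Short Derivations Unique

Let $\mathrm{def}(U)$ be $\#U$ minus the number of equations contained in $U$. Call $U$ *admissible* if $\#U\le h/2$ and $\mathrm{def}(U)\le Ks$.

**Lemma 4** *W.h.p. every set of size at most $h/2$ has $\mathrm{def}(U)\ge0$. The expected number of admissible sets is at most $n^{2Ks}$.*

**Proof.** Let $N\le h/2$ and $t=N-d>0$. Using $(N/t)^t\le\mathrm e^d$, the expected number of sets of size $N$ with $\mathrm{def}(U)\le d$ is at most

$$\Big(\frac{\mathrm en}N\Big)^N\Big(\frac{\mathrm eN^3p}{6t}\Big)^t\le\Big(\frac{\mathrm e^2n}N\Big)^d\Big(\frac{\mathrm e^2N}{6h}\Big)^t\le\Big(\frac{\mathrm e^2n}N\Big)^d\Big(\frac23\Big)^t. \tag{4}$$

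Sum over $N$, first with $d=-1$ and then with $d=Ks$. In the latter case, each size $N\le Ks$ contributes at most $n^{Ks}$. $\square$

**Remark.** *A contagious set of size $s$ lies in a set of size $\lfloor h/2\rfloor$ with $\mathrm{def}\le s$. By (4), w.h.p. there is none when $B=1/10$. With Theorem 1, this shows that the threshold for $q=0$ is $1/(ns\ln n)$, in analogy with [FKR17].*

**Lemma 5** *W.h.p. every set $S$ of at most $s$ variables is contained in a set $U$ with $\#U=O(sJ)$ and $\mathrm{def}(U)\le Ks$ that has the following properties.*

*(a) Every $W\supseteq U$ with $\#(W\setminus U)\le3J$ satisfies $\mathrm{def}(W)\ge\mathrm{def}(U)$.*

*(b) In case (2), for every $v$, each inclusion-minimal set that determines $v$ from $U$ and has at most $J$ equations is acyclic over $U$.*

Fix such a $U$. A *$j$-extension* is the set $U'$ reached by a derivation from $U$ of length at most $j$. Let $U'$ be a $J$-extension. Each output brings its own equation, so $\mathrm{def}(U')\le\mathrm{def}(U)$. Thus $U'$ is admissible. By (a), adding at most $2J$ variables to $U'$ cannot decrease $\mathrm{def}$.

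We claim that two derivations from $U'$ of length at most $J$ use the same equation for every common output. Otherwise, let $e$ be the earliest equation of the second derivation whose output is produced by a different equation in the first.

The equation $e$ does not occur in the first derivation. If it did, its output there would be one of its inputs in the second, which gives an earlier disagreement. Now count the equations of the first derivation, the equations of the second whose outputs are not reached by the first, and $e$. They are distinct, and they outnumber the variables that the two derivations add to $U'$. This decreases $\mathrm{def}$, a contradiction.

Tracing inputs backward from a variable, we obtain the following property.

$(\ast)$ If $U'$ is a $J$-extension and $d_{U'}(v)\le J$, then there is a derivation $D_v$ from $U'$ of length $d_{U'}(v)$ that reaches $v$. Its equations occur, with the same outputs, in every derivation from $U'$ of length at most $J$ that reaches $v$.

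### 5.2 Counting Variables with Short Derivations

Let $X_j(U)$ be the number of $v$ with $d_U(v)=j$. Let $\Pi_j(U)$ be the number of unordered pairs for which the shortest derivation from $U$ reaching both members has length $j-1$.

**Lemma 6** *W.h.p., for all admissible $U$ and all integers $1\le j\le J$ and $1\le z\le L$,*

$$X_j(U)\le\frac{\mathrm e^z\Pi_j(U)/h+3KsL}{z}.$$

**Proof.** Fix any set $U$. At step $j=1,2,\dots$, expose the unexposed triples that contain a pair counted by $\Pi_j$ and are not contained in $U$. Before step $j$, all derivations of length at most $j-1$ are known, and so are these pairs.

If $d_U(v)=j$, then $v$ forms an equation with a pair counted by $\Pi_j$. This triple was not exposed earlier, since no pair of an earlier step contains $v$. Given the past, $X_j$ is thus dominated by $\mathrm{Bin}(n\Pi_j,p)$. Therefore

$$\mathrm E\big[\exp(zX_j-\mathrm e^z\Pi_j/h)\big]\le1,$$

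and the inequality fails with probability at most $n^{-3Ks}$.

This event is independent of the triples inside $U$, which decide whether $U$ is admissible. By Lemma 4, the total failure probability is at most $JLn^{-Ks}$. $\square$

Return to the set $U$ of Lemma 5. For $0\le j\le J$, let $r_j$ be the maximum of $X_j(U')/h$ over all $(J-j)$-extensions $U'$. Thus $r_0\le L^{\kappa'-1+o(1)}$.

Take such a $U'$ and a pair $\{u,w\}$ counted by $\Pi_j(U')$. Let $k=d_{U'}(u)$, and let $U''$ be the set reached from $U'$ by $D_u$. By $(\ast)$, a shortest derivation of the pair contains $D_u$. Hence $d_{U''}(w)=j-1-k$.

The set $U''$ is determined by $u$, and it is a $(J-j+k)$-extension. So there are at most $hr_k$ choices of $u$, and then at most $hr_{j-1-k}$ choices of $w$. Lemma 6 gives, for all integers $1\le z\le L$,

$$r_j\le\mathrm e^z\sum_{k+k'=j-1}r_kr_{k'}+\frac{3KB}z\qquad(1\le j\le J). \tag{5}$$

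The next lemma is where $\beta$ enters.

**Lemma 7** *Let $\lambda=\rho^{1-\varepsilon/2}$. Then $\sum_{j\le J}\lambda^jr_j=o(1)$.*

**Proof.** By (1), $\beta^{1-\varepsilon/2}\le\lambda^{-2^i}L_i^{1-\varepsilon/2}$ for all $i$. Hence

$$B\lambda^{2^i}/L_i\le(\beta L_i)^{-\varepsilon/2}. \tag{6}$$

Put $Z_j=\sum_{k\le j}\lambda^kr_k$ and $Y_i=Z_{2^{i+1}-2}$, and let $\delta=\min(\varepsilon,1-\kappa')/4$. We show by induction that

$$Y_i\le4^i(\beta L_i)^{-\delta}\qquad(0\le i\le\ell^*).$$

The case $i=0$ follows from the bound on $r_0$.

For $i\ge1$, use (5) with $z=\lceil\delta L_i\rceil$ for all $j$ with $2^i-1\le j\le2^{i+1}-2$. Here $\mathrm e^z\le\mathrm e^2L_{i-1}^\delta$. Whenever $k+k'=j-1$, one of $k,k'$ is at most $2^i-2$. Multiplying by $\lambda^j$, summing, and using (6), we get

$$Y_i\le Y_{i-1}+2\mathrm e^2L_{i-1}^\delta Y_{i-1}Y_i+C(\beta L_i)^{-\varepsilon/2}$$

for a constant $C$. By the induction hypothesis and Proposition 1, the coefficient of $Y_i$ on the right is at most $2\mathrm e^24^{\ell^*}\beta^{-\delta}\le1/2$. Therefore

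$$Y_i\le2Y_{i-1}+2C(\beta L_i)^{-\varepsilon/2}\le4^i(\beta L_i)^{-\delta}.$$

This completes the induction. In particular, $Y_{\ell^*}=o(1)$.

For the remaining $j$, use (5) with $z=1$. By (6), the constant terms contribute $O(B\lambda^{2^{\ell^*}})=o(1)$ in total. So $Z_j\le\zeta+\mathrm eZ_{j-1}^2$ for some $\zeta=o(1)$ that is independent of $j$ and at least $Y_{\ell^*}$. Induction on $j$ gives $Z_j\le2\zeta$. $\square$

**Proof of Theorem 2.** Given $S$, take $U$ from Lemma 5. By Lemma 7, uniformly in $S$,

$$\sum_{v:\ d_U(v)\le J}\lambda^{d_U(v)}=o(h). \tag{7}$$

Note that $\rho<\lambda<1$.

(1) Every variable reached from $S$ is also reached from $U$. By $(\ast)$, a variable $v$ is reached from $U$ by at most $J$ equations of $H_\rho$ exactly when $d_U(v)\le J$ and $D_v\subseteq H_\rho$. By (7), the expected number of such variables is $o(h)$.

Suppose that a derivation in $H_\rho$ reaches some other variable, and take the first such output. Its inputs $u,w$ satisfy $D_u,D_w\subseteq H_\rho$ and $d_U(u)+d_U(w)\ge J$. So one of them has distance between $J/2$ and $J$. By (7), this event has probability at most $(\rho/\lambda)^{J/2}h$. This is $o(1)$, because $\ln h\le L^\kappa+\ln L=o(J)$.

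This proves the first claim, and shows that the expected number of reached variables is $o(n)$. An acyclic set that determines $v$ contains a derivation reaching $v$. So Lemma 1 gives the bound for tree estimators.

(2) Let $v\notin U$. A set of at most $J$ equations that determines $v$ from $S$ also determines it from $U$. It contains a minimal such set, which is acyclic by Lemma 5(b). It therefore contains a derivation from $U$ reaching $v$, and hence contains $D_v$.

By Lemma 1, $\mathrm{cor}^2(f_v,v)\le\rho^{d_U(v)}$ if $d_U(v)\le J$, and the correlation is zero otherwise. The same bound is trivial for $v\in U$. Now (7) completes the proof. $\square$

**Remark.** *We have not proved (1) for polynomially large $s$, or (2) for degree $\ln n$ and beyond. The later rounds of* **Pass** *have higher degree than (2) allows, and they are not literally tree estimators, since their products may repeat a variable. The two-sided thresholds proved here are those for $\rho$-contagious sets in case (1) and for total squared correlation of order $1/(np)$ in case (2).*

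## Appendix A: Remaining Proofs

**Proof of Proposition 1.** Let $\tau_0=1$ and $\tau_{j+1}=\exp(\tau_j)$. Then $\ell^*=\log^*n+O(1)$, and

$$\tau_{j-1}<L_{\ell^*-j}\le\tau_j\qquad(1\le j\le\ell^*).$$

For fixed $k$, the number $L_k$ is thus at least a tower of height $\ell^*-O(1)$. Since $\beta\le\rho^{-2^{\ell^*}}$, the first claim follows.

For $q>0$, write

$$\ln\beta=\min_{0\le j\le\ell^*}\big(2^{\ell^*-j}\ln(1/\rho)+\ln L_{\ell^*-j}\big).$$

Let $j_0$ be the least $j$ with $\tau_j\ge\ell^*$, so that $j_0=\log^*\log^*n+O(1)$.

At $j=j_0$ the second term is less than $\ell^*$, so the minimum is $O(2^{\ell^*-j_0})$. For $j\le j_0+2$ the first term is $\Omega(2^{\ell^*-j_0})$. For $j\ge j_0+3$ the second term exceeds $\tau_{j_0+1}\ge\exp(\ell^*)$. Hence $\ln\beta=\Theta(2^{\ell^*-j_0})$. $\square$

**Proof of Lemma 1.** By the Cauchy–Schwarz inequality, it suffices to prove the bound for each fixed value of $(a_u)_{u\in S}$. Expand $f$ in the monomials $\prod_{e\in F}y_e$, and let $g(\boldsymbol\xi)=\mathrm E[fa_v\mid\boldsymbol\xi]$. Only monomials that determine $v$ contribute to $g$. Moreover, $\mathrm E[g]=\mathrm E[fa_v]$ and $\mathrm E[g^2]\le\mathrm E[f^2]$.

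It remains to prove the following claim. Let $\mathcal G$ be a family of subsets of $\{1,\dots,m\}$ that is closed under taking supersets. Let $\pi$ be the probability that a random subset of density $\rho$ belongs to $\mathcal G$. If $g$ is in the span of the monomials $\prod_{i\in F}\xi_i$ with $F\in\mathcal G$, then $\mathrm E[g]^2\le\pi\,\mathrm E[g^2]$.

The case $m=0$ is trivial. For $m\ge1$, define two families of subsets of $\{1,\dots,m-1\}$ by

$$\mathcal G_0=\{F:F\in\mathcal G\},\qquad \mathcal G_1=\{F:F\cup\{m\}\in\mathcal G\},$$

and let $\pi_0,\pi_1$ be their probabilities. Write $g=g_0+\xi_mg_1$ and put $g'=\theta g_0+g_1$. Then $g_0$ is in the span for $\mathcal G_0$. Since $\mathcal G_0\subseteq\mathcal G_1$, the function $g'$ is in the span for $\mathcal G_1$. Direct calculation gives

$$\mathrm E[g]=\theta\,\mathrm E[g']+(1-\rho)\mathrm E[g_0],\qquad \mathrm E[g^2]=\mathrm E[g'^2]+(1-\rho)\mathrm E[g_0^2].$$

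By induction and the Cauchy–Schwarz inequality,

$$\mathrm E[g]^2\le\big(\rho\pi_1+(1-\rho)\pi_0\big)\mathrm E[g^2]=\pi\,\mathrm E[g^2].\qquad\square$$

**Proof of Lemma 5.** Start with a set $U\supseteq S$ of size $s$, and repeat the following steps while possible.

* If (a) fails, replace $U$ by a violating set $W$. This decreases $\mathrm{def}(U)$ by at least 1.
* If (b) fails, add the variables of a violating set $F$ to $U$. If $F$ has $m$ equations and $k$ new variables, give this step the *weight* $\nu=\max(1,k-m)\le2J$. It increases $\mathrm{def}(U)$ by at most $\nu$.

Each step adds at most $3J$ variables. We also stop as soon as the total weight reaches $2s/\eta$.

By Lemma 4, as long as $\#U\le h/2$, the number of steps of the first kind is at most $s$ plus the total weight. So there are $O(s)$ steps, and $\#U=O(sJ)=o(h)$ throughout. If the total weight stays below $2s/\eta$, the final set has all the required properties. This settles case (1), where the second kind of step is not used.

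In case (2), we bound the expected number of configurations in which the weight reaches $2s/\eta$. Let $N$ be the size of the final set, so $s\le N=O(sJ)$. Let $F_1,\dots,F_r$ be the sets used in steps of the second kind, with parameters $m_i,k_i,\nu_i$. Then $r\ge s/(\eta J)$.

Let $t$ be the number of variables added by steps of the first kind, so that $N=s+t+\sum_ik_i$. These steps supply at least $t$ further equations. Equations of different steps are distinct, since each lies inside $U$ after its step but not before.

Consider one set $F$, and let $b$ be the number of occurrences of old variables in it. By minimality, its incidence graph is connected. This graph has a cycle, so $3m-b\ge m+k$. All new variables but one occur at least twice, so $3m-b\ge2k-1$. Together these give

$$k+b\le2m+1-\nu .$$

There are at most $(3J+1)^{3J}=n^{o(1)}$ incidence patterns. So, inside a given final set, there are at most $n^{o(1)}N^{2m+1-\nu}$ choices of $F$.

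For given parameters, the expected number of configurations is therefore at most

$$\Big(\frac{\mathrm en}N\Big)^N\Big(\frac{\mathrm eN^3p}{6t}\Big)^t\,\frac1{r!}\prod_{i=1}^r n^{o(1)}N^{2m_i+1-\nu_i}p^{m_i}.$$

The factor $1/r!$ appears because we shall sum over ordered lists of parameters. The second factor is 1 if $t=0$.

Distribute the first factor according to $N=s+t+\sum_ik_i$. The $s$ initial variables contribute at most $n^s$. The $t$ variables and their equations contribute at most $(N/t)^t\le\mathrm e^N=n^{o(s)}$. Using $k_i\le m_i+\nu_i$ and $1/r!\le(\mathrm e/r)^r$, the set $F_i$ contributes at most

$$n^{o(1)}\,\frac{\mathrm eN}r\Big(\frac{\mathrm eN}h\Big)^{m_i}\Big(\frac{\mathrm en}{N^2}\Big)^{\nu_i}\le n^{-3\eta\nu_i/2}.$$

Here we used $N/r=O(J^2)$, $N=o(h)$ and $N\ge n^{1/2+\eta}$.

Since $\sum_i\nu_i\ge2s/\eta$, the product of these contributions is at most $n^{-2s}\prod_in^{-\eta\nu_i/2}$. Each factor $n^{-\eta\nu_i/2}$ absorbs the sum over the $O(J^2)$ values of $(m_i,k_i)$. Summing also over $r$ and $t$, the expected number of configurations is at most $n^{-s+o(s)}=o(1)$. $\square$
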